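# Model-based Offline Imitation Learning without an Uncertainty Oracle: The Horizon Exponent Is 5/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamics model trained on non-expert data can make the cost of scarce demonstrations linear in the horizon $H$, where Behavioral Cloning (BC) pays $H^2$. Known guarantees of this kind need either data that covers every candidate policy, or some means of telling where the model is wrong. What is possible when the data covers only the expert, and the model is only known to be accurate on its training distribution? We answer this up to constant factors. With the model alone, no algorithm improves on BC in the worst case. Suppose the non-expert policy is cloned as well, and the two supervised errors sum to $\epsilon$. For a finite deterministic class $\Pi$, $M$ expert samples and expert coverage $C$, the minimax suboptimality is then
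$$\Theta\Big(\min\Big\{H,\ \frac{H^2\log|\Pi|}{M},\ H\sqrt{\frac{\log|\Pi|}{M}}+CH^{5/2}\epsilon\Big\}\Big).$$
The algorithm needs no error bars, ensemble or realizable model class. The exponent $5/2$ is also optimal for offline reinforcement learning.

## 1 Introduction

In Imitation Learning (IL), a policy is learned from expert demonstrations, and rewards are not observed. BC treats this as supervised learning, and its errors compound over the horizon [2, 3]. Distribution matching avoids the compounding, but needs the dynamics [4]. Park and Yang [1] and Chang et al. [5] proposed to learn the dynamics from non-expert data, which is usually far more plentiful than demonstrations.

The difficulty is that a policy optimized in a learned model may go where the model was never trained. Park and Yang exclude this by assuming that the data covers every policy in the class. Without that assumption, their bound contains the model's error under the learned policy. They observe that there is no oracle for this quantity, and they control it with an ensemble heuristic. They name the coverage assumption and this heuristic as the two limitations of their approach.

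Offline reinforcement learning (RL) has the same problem. Ross and Bagnell [6] reduced model-based control to supervised learning, but needed new interactions to remove the dependence on the learned policy's coverage. Later offline guarantees require only the comparator to be covered. In exchange, they assume calibrated error bars [5, 7, 8], a class that contains the true model [9, 10], or an estimate of the data's state-action density [11, 12]. A model with small prediction error provides none of these. *How much does small prediction error guarantee by itself?*

We give a complete answer in terms of the horizon, the coverage and the error.

1. An accurate model is not enough. Even with zero error on the training distribution and unlimited non-expert data, the worst case is that of BC (Theorem 2).
2. One more supervised problem is enough. We clone the *non-expert* policy, run the clone in the model, and penalize policies for leaving what this simulated behavior covers. Supervised error $\epsilon$ then costs $O(CH^{5/2}\epsilon)$, and the expert term stays linear in $H$ (Theorem 4).
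3. No algorithm does better, even one that knows the non-expert policy exactly. This determines the minimax rate for imitation (Theorems 6 and 7) and for offline RL (Theorem 12).

The simulation lemma would suggest the exponent $2$. Treating the simulated behavior as a density estimate gives the exponent $3$. The true exponent lies between them because the ratio of real to simulated visitation can only change diffusively along the behavior's transitions.

## 2 Preliminaries

We work in a discounted Markov Decision Process (MDP) with countable state and action spaces, whose sizes enter none of the bounds. The dynamics are $T$, the known initial distribution is $d_0$, and rewards lie in $[0,1]$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The occupancy $p^\pi_T$ of a policy $\pi$ is the fixed point of the flow operator
$$(\mathcal B^\pi_Tq)(s,a)=\pi(a|s)\Big[(1-\gamma)d_0(s)+\gamma\sum_{\bar s,\bar a}q(\bar s,\bar a)\,T(s|\bar s,\bar a)\Big].$$
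The value is $V^\pi=H\langle p^\pi_T,r\rangle$. With $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$, it follows that $V^\pi-V^{\pi'}\le H\,\mathrm{TV}(p^\pi_T,p^{\pi'}_T)$.

The expert $\pi^*$ belongs to a finite class $\Pi$. As in [1], we study statistical limits and allow exact computation inside a given model.

**Data Assumption.** The learner has $M$ independent pairs $(s_i^*,a_i^*)\sim p^{\pi^*}_T$. It also has $N$ independent transitions with $(s,a)\sim\mu$ and $s'\sim T(\cdot|s,a)$, where $\mu=p^\beta_T$ is the occupancy of a behavior policy $\beta$. Mixtures of policies and history-dependent behavior are included, since their occupancy equals that of the stationary policy $\beta(a|s)=\mu(a|s)$. We write $\mu(s)$ for the state marginal. A policy $\pi$ is *$C$-covered* if $p^\pi_T\le C\mu$.

A model $\hat T$ and a clone $\hat\beta$ are fitted to the non-expert data by any method, independently of the expert sample. Their supervised error is
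$$\epsilon=\mathbb E_{\mu}\|T(\cdot|s,a)-\hat T(\cdot|s,a)\|_1+\mathbb E_{\mu}\|\beta(\cdot|s)-\hat\beta(\cdot|s)\|_1 .$$
The first summand is the model loss $\epsilon_T$ of [1]. Nothing is assumed about $\hat T$ or $\hat\beta$ away from $\mu$.

To obtain sharp rates for likelihood training, we also use the triangular discrimination
$$\Delta(P,Q)=\sum_i\frac{(P_i-Q_i)^2}{P_i+Q_i}\ \le\ \min\Big\{\|P-Q\|_1,\ 2\sum_i\big(\sqrt{P_i}-\sqrt{Q_i}\big)^2\Big\}.$$
Define $\eta$ like $\epsilon$, with $\Delta$ in place of the $\ell_1$ distance. Then $\eta\le\epsilon$.

## 3 Existing Algorithms

**BC.** The baseline is the following standard bound [2, 4].

**Lemma 1:** *Let $\Pi$ be deterministic. With probability at least $1-\delta$, every $\pi\in\Pi$ that agrees with all expert samples satisfies*
$$V^{\pi^*}-V^\pi\le \frac{H^2\ln(|\Pi|/\delta)}{M}.$$

All proofs are in the Appendix. This bound says nothing until $M$ exceeds $H\ln|\Pi|$.

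**Distribution matching in a learned model.** Theorem 3 of [1] gives suboptimality $O(H\epsilon_s+C_{\rm all}H^2\epsilon_T)$. Here $\epsilon_s$ is a sampling error of order $M^{-1/2}$, and $C_{\rm all}$ bounds $p^\pi_{\hat T}/\mu$ for *every* $\pi\in\Pi$. MILO [5] needs only the expert to be covered. Its model term is $O(CH^2\,\mathbb E_\mu\sigma)$, where $\sigma(s,a)$ is a given upper bound on the model's error at *every* pair.

Neither requirement can simply be dropped.

**Theorem 2:** *Let $H\ge2$ and $k,M,N\ge1$. Consider any learner that receives $\hat T$ and both datasets, but no clone. There is a finite MDP with a class of $2^k$ deterministic policies, an optimal $4$-covered expert and $\epsilon_T=0$, on which*
$$\mathbb E\big[V^{\pi^*}-V^{\hat\pi}\big]\ge \tfrac1{44}\min\{H,\ H^2k/M\}.$$

This applies to every way of computing an uncertainty penalty from the data. In a large state space, an action that is taken occasionally in every state looks the same as one that is taken often in some states and never in the rest. Only the first is covered. The missing information concerns the behavior policy, which suggests learning it.

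## 4 Model-based Imitation with a Cloned Behavior Policy

### 4.1 Coverage measured in the model

Let $\hat\mu=p^{\hat\beta}_{\hat T}$ be the occupancy of the clone in the model. For $C\ge1$, define the real and simulated *clipped occupancies* of $\pi$ as the unique solutions of
$$q^\pi_C=\min\{C\mu,\ \mathcal B^\pi_Tq^\pi_C\},\qquad \hat q^\pi_C=\min\{C\hat\mu,\ \mathcal B^\pi_{\hat T}\hat q^\pi_C\}.$$
Both maps are $\gamma$-contractions in $\ell_1$. Recursive clipping of this kind is due to Huang, Chen and Jiang [13]. The masses lost to clipping are
$$U_C(\pi)=1-\|q^\pi_C\|_1,\qquad \hat U_C(\pi)=1-\|\hat q^\pi_C\|_1 .$$
Thus $U_C(\pi)$ is the smallest probability with which episodes of $\pi$ must be aborted for the remainder to be $C$-covered. It vanishes when $\pi$ is $C$-covered. The learner can compute $\hat U_C$ from $\hat T$ and $\hat\beta$ alone.

It may seem circular to ask the model where the model can be trusted. The following theorem shows that the answer is reliable. Put
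$$e(C)=104\,CH^{3/2}\eta+8\min\big\{CH\epsilon,\ \sqrt{CH\eta}\big\}\ \le\ 112\,CH^{3/2}\epsilon .$$

**Theorem 3:** *For every stationary policy $\pi$ and every $C\ge1$,*
$$\big\|(q^\pi_C-\hat q^\pi_{6C})_+\big\|_1\le e(C),\qquad \big\|(\hat q^\pi_C-q^\pi_{6C})_+\big\|_1\le e(C).$$
*In particular,*
$$\hat U_{6C}(\pi)\le U_C(\pi)+e(C),\qquad \mathrm{TV}(p^\pi_T,p^\pi_{\hat T})\le\min\{U_C(\pi),\hat U_C(\pi)\}+e(C).$$

So a policy that is really covered looks nearly covered in the model, and a policy that looks covered is simulated accurately. The statement is deterministic and holds for all policies at once.

### 4.2 Algorithm 1

Fix a parameter $C\ge1$. Let $F$ consist of the indicators of the sets $\{p^\pi_{\hat T}>p^{\pi'}_{\hat T}\}$ for $\pi,\pi'\in\Pi$. These are the usual Scheffé discriminators [14, 4]. Algorithm 1 matches the expert in the model and adds the clipped mass as a penalty.

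**Theorem 4:** *Let*
$$\hat\pi\in\operatorname*{argmin}_{\pi\in\Pi}\ \Big\{\max_{f\in F}\Big|\frac1M\sum_{i=1}^Mf(s_i^*,a_i^*)-\mathbb E_{p^\pi_{\hat T}}f\Big|+\hat U_{6C}(\pi)\Big\}.$$
*With probability at least $1-\delta$, simultaneously for all rewards,*
$$V^{\pi^*}-V^{\hat\pi}\le H\big(2\epsilon_s+4U_C(\pi^*)+10\,e(C)\big),\qquad \epsilon_s=\sqrt{\frac{\ln(2|\Pi|^2/\delta)}{2M}}.$$
*If the expert is $C$-covered, this is $O(H\epsilon_s+CH^{5/2}\epsilon)$.*

The policies may be stochastic. No term depends on the learned policy, and the number of expert samples does not depend on the complexity of the model. Partial coverage of the expert is charged through $U_C(\pi^*)$.

The algorithm does not need to know $\epsilon$ or $\eta$. If upper bounds on them are known, the parameter $C$ can be removed. With the penalty $\inf_{C'\ge1}\{\hat U_{C'}(\pi)+e(C')\}$, the same proof gives the bound for all $C$ simultaneously.

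Realizability is not needed, but it shows what the bound gives in the classical setting.

**Corollary 5:** *Let $\hat T$ and $\hat\beta$ be maximum likelihood estimates over finite classes $\mathbb T\ni T$ and $\mathbb B\ni\beta$. Let the expert be $C$-covered, and put $\lambda=\ln(|\mathbb T||\mathbb B|/\delta)$. With probability at least $1-3\delta$, Algorithm 1 satisfies*
$$V^{\pi^*}-V^{\hat\pi}=O\Big(H\epsilon_s+H^{3/2}\sqrt{\frac{C\lambda}{N}}+H^{5/2}\,\frac{C\lambda}{N}\Big).$$

The dependence $H^{3/2}\sqrt{C/N}$ is the one that is unavoidable in tabular offline RL [15]. Two ordinary likelihood fits attain it once $N\ge CH^2\lambda$, with no search over plausible models.

### 4.3 Algorithm 2

When the model is poor, the learner should still do as well as BC. For deterministic classes it suffices to impose the BC loss as a constraint.

**Theorem 6:** *Let $\Pi$ be deterministic with $|\Pi|\ge2$, and let the expert be $C$-covered. Let $\hat\pi$ minimize the objective of Theorem 4 over the policies in $\Pi$ that agree with all expert samples. Then*
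$$\mathbb E\big[V^{\pi^*}-V^{\hat\pi}\big]=O\Big(\min\Big\{H,\ \frac{H^2\ln|\Pi|}{M},\ H\sqrt{\frac{\ln|\Pi|}{M}}+CH^{5/2}\epsilon\Big\}\Big).$$

### 4.4 The $\sqrt H$ factor and why it remains

Our model term exceeds that of the simulation lemma by $\sqrt H$. A corridor shows where this factor comes from.

Let the behavior be a random walk that enters a corridor of length $2L$ from either end. In the middle is a pit that the model has missed. A real walker reaches the pit with probability about $1/L$ and falls in once, so $\epsilon\approx1/(LH)$. A simulated walker gets there equally rarely, but then crosses the middle about $L$ times, provided $L\le\sqrt H$.

Every site therefore has a constant expected number of simulated visits, and walking straight through looks covered. At $L=\sqrt H$, doing so loses about $H\approx H^{5/2}\epsilon$. The next theorem hides such a pit from every algorithm.

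**Theorem 7:** *There is an absolute constant $c>0$ with the following property. Let $H\ge64$, $C\ge24$, $\epsilon>0$ and $k,M,N\ge1$. Consider any learner that receives $\hat T$, the exact behavior policy and both datasets. There is a finite MDP with a class of $2^k$ deterministic policies, an optimal $C$-covered expert and $\epsilon_T\le\epsilon$, on which*
$$\mathbb E\big[V^{\pi^*}-V^{\hat\pi}\big]\ge c\,\min\Big\{H,\ \frac{H^2k}{M},\ H\sqrt{\frac kM}+CH^{5/2}\epsilon\Big\}.$$
*This remains true if the learner receives $N$ whole behavior episodes and may output any history-dependent policy.*

Hence Algorithm 2 is minimax optimal in $H$, $M$, $|\Pi|$, $C$ and $\epsilon$ jointly, with no logarithmic gap. The table compares the settings.

| Policies covered | Given besides the model and data | Cost of supervised error |
|---|---|---|
| all of $\Pi$ | nothing | $O(C_{\rm all}H^2\epsilon_T)$ [1] |
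| expert only | pointwise error bound $\sigma$ | $O(CH^2\,\mathbb E_\mu\sigma)$ [5] |
| expert only | nothing | no gain over BC (Theorem 2) |
| expert only | clone of the behavior | $\Theta(CH^{5/2}\epsilon)$ (Theorems 6, 7) |

## 5 Related Works

The compounding of errors in BC was quantified in [2], and its statistical limits were studied in [3, 16]. The use of non-expert data through a learned model comes from [1, 5]. Our two algorithms follow the two objectives of [1], with a new penalty. Sharp bounds for model-based adversarial imitation with online interaction and a realizable model class appear in [17].

In offline RL, pointwise penalties are analyzed in [7, 8]. Pessimism over a likelihood confidence set is analyzed in [9, 10]. The latter does not conflict with our lower bounds, in which the learner has no small class containing the true dynamics.

The closest works restrict the policy using an estimate of the data density. Liu et al. [11] discard pairs of low estimated density. Dong et al. [12] truncate the ratio between the model's occupancy and the estimate, and allow misspecified models. Huang et al. [13] estimate recursively clipped occupancies in low-rank MDPs. These analyses pay at least $CH^2$ times the total variation error of the density estimate. For a simulated density that error can be of order $H\epsilon$, which leads to $CH^3\epsilon$. To our knowledge, the stability bound of Theorem 3 and its optimality are new. Regularization toward a known reference policy replaces pessimism in [18, 19], in settings that do not involve simulating the data's state distribution.

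Our proofs borrow several standard ideas. The Cauchy–Schwarz step in Lemma 10 is the one used to prove Cheeger's inequality [20]. Step 2 of the proof of Theorem 3 is a form of the approximate chain rule for Hellinger distance [21]. Hiding information in a random subset of a large space is the device of [22, 23]. The importance of knowing the behavior policy in large spaces also goes back to [22].

## 6 Conclusion

Non-expert data can be used safely with nothing more than supervised learning, provided that both its transitions and its actions are learned. When only the expert is covered, having no uncertainty oracle costs a factor of order $\sqrt H$ on the supervised error, and this cannot be improved.

Our results are statistical. Clipped occupancies can be computed by fixed-point iteration in a finite model, but we give no efficient method for large models and report no experiments. The upper bounds use the fact that the non-expert data comes from episodes started at $d_0$. The lower bounds use state spaces that are large relative to the datasets.

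## Appendix A: Proofs

### A.1 Upper bounds

We represent discounting by random termination. An *episode* starts at $s_0\sim d_0$. At time $t$ an action $a_t\sim\pi(\cdot|s_t)$ is drawn. An *abort rule*, which sees the history and may randomize, can then stop the episode. Otherwise the pair is *executed*: the state $s_{t+1}$ is drawn, and the episode ends normally with probability $1-\gamma$.

The *flow* $q(s,a)$ of a rule is the probability of ending normally with last executed pair $(s,a)$. The expected number of executions of $(s,a)$ is $Hq(s,a)$. Every flow satisfies $q\le\mathcal B^\pi_Tq$, and the flow without aborts is $p^\pi_T$.

**Proof of Lemma 1.** By a union bound, with probability at least $1-\delta$ every consistent policy disagrees with $\pi^*$ on expert mass at most $\ln(|\Pi|/\delta)/M$. Couple episodes of the two policies until they first disagree. The probability of a disagreement is at most $H$ times this mass, and it bounds the total variation distance between the occupancies. ∎

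**Lemma 8:** *The clipped occupancy $q^\pi_C$ is the flow of an abort rule, so $q^\pi_C\le p^\pi_T$. Every $q\ge0$ with $q\le\min\{C\mu,\mathcal B^\pi_Tq\}$ satisfies $q\le q^\pi_C$. The same holds in the model.*

*Proof.* Execute $(s,a)$ with probability $w=q^\pi_C/\mathcal B^\pi_Tq^\pi_C$, where $0/0=0$. The flow of this rule is the unique solution of $q=w\,\mathcal B^\pi_Tq$, which is $q^\pi_C$. For the second claim, the map $q\mapsto\min\{C\mu,\mathcal B^\pi_Tq\}$ is a monotone contraction. Its iterates from the given $q$ increase to its fixed point. ∎

**Lemma 9 (One Bayes update):** *For $x,y\ge0$ with $x+y>0$, and distributions $P,Q$,*
$$\sum_i(xP_i+yQ_i)\Big(\frac{xP_i}{xP_i+yQ_i}-\frac{x}{x+y}\Big)^2\le\min\{x,y\}\,\Delta(P,Q).$$

*Proof.* Both sides vanish if $xy=0$. Otherwise the left side equals
$$\Big(\frac{xy}{x+y}\Big)^2\sum_i\frac{(P_i-Q_i)^2}{xP_i+yQ_i}.$$
Now use $xy/(x+y)\le\min\{x,y\}$ and $xP_i+yQ_i\ge\min\{x,y\}(P_i+Q_i)$. ∎

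The next lemma is the source of the exponent $5/2$. For a state or state-action pair $z$, let
$$\phi(z)=\frac{\mu(z)}{\mu(z)+\hat\mu(z)}-\frac12,$$
with $\phi(z)=0$ if the denominator vanishes. This measures the disagreement between real and simulated visitation. The variation of $\phi^2$ along a transition is
$$g(s,a,s')=|\phi(s,a)^2-\phi(s)^2|+|\phi(s')^2-\phi(s,a)^2| .$$

**Lemma 10 (The disagreement varies slowly):**
$$\mathbb E_{d_0}\phi^2\le H\eta/2,\qquad \mathbb E_{\mu\otimes T}\,g\le6\sqrt H\,\eta,\qquad \mathbb E_{\hat\mu\otimes\hat T}\,g\le6\sqrt H\,\eta .$$

*Proof.* Toss a fair coin $\Theta\in\{0,1\}$. Draw $(s,a,s')$ from $\mu\otimes T$ if $\Theta=1$, and from $\hat\mu\otimes\hat T$ otherwise. Put
$$X_0=\phi(s),\quad X_1=\phi(s,a),\quad X_2=\mathbb E[\Theta-\tfrac12\mid s,a,s'],\quad X_3=\phi(s').$$
The first three are successive conditional expectations of $\Theta-\frac12$, so they form a martingale. Apply Lemma 9 to the draw of $a$ and to the draw of $s'$, with $x=\mu/2$ and $y=\hat\mu/2$. This gives
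$$\kappa:=\mathbb E(X_1-X_0)^2+\mathbb E(X_2-X_1)^2\le\eta/2,\qquad \mathbb EX_2^2=\mathbb EX_0^2+\kappa .$$

Next, with probability $\gamma$ let $(s^+,Y)=(s',X_2)$. Otherwise draw $s^+\sim d_0$ afresh and let $Y=0$. Since $\mu$ and $\hat\mu$ satisfy their flow equations, $(\Theta,s^+)$ has the same law as $(\Theta,s)$. For every bounded function $h$,
$$\mathbb E[Yh(s^+)]=\gamma\,\mathbb E[(\Theta-\tfrac12)h(s')]=\mathbb E[(\Theta-\tfrac12)h(s^+)].$$
Hence $\mathbb E[Y\mid s^+]=\phi(s^+)$, and so $\mathbb EY^2=\mathbb E\phi(s^+)^2+\mathbb E(Y-\phi(s^+))^2$. Substituting $\mathbb EY^2=\gamma(\mathbb EX_0^2+\kappa)$ and $\mathbb E\phi(s^+)^2=\mathbb EX_0^2$ yields the identity
$$(1-\gamma)\,\mathbb EX_0^2+\gamma\,\mathbb E(X_2-X_3)^2+(1-\gamma)\,\mathbb E_{d_0}\phi^2=\gamma\kappa .\tag{1}$$

All three terms are nonnegative. This proves the first claim, and shows that $\mathbb EX_0^2\le\gamma H\kappa$ and $\mathbb E(X_2-X_3)^2\le\kappa$. It follows that
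$$\mathbb EX_1^2\le(\gamma H+1)\kappa=H\kappa,\qquad \mathbb EX_3^2\le\gamma^{-1}\mathbb E\phi(s^+)^2\le H\kappa .$$
Thus $X_0,X_1,X_3$ have $L_2$ norm at most $\sqrt{H\kappa}$. Their differences are much smaller: $\|X_1-X_0\|_2\le\sqrt\kappa$ and $\|X_3-X_1\|_2\le2\sqrt\kappa$. By Cauchy–Schwarz,
$$\mathbb Eg\le\|X_1-X_0\|_2\|X_1+X_0\|_2+\|X_3-X_1\|_2\|X_3+X_1\|_2\le6\sqrt H\,\kappa\le3\sqrt H\,\eta .$$
Conditioning on $\Theta$ at most doubles this expectation. ∎

**Proof of Theorem 3.** We prove the first inequality, starting from the rule of Lemma 8 with flow $q=q^\pi_C$.

*Step 1: a covered policy stays where $\mu$ and $\hat\mu$ are comparable.* Let $G=\{(s,a):|\phi(s,a)|\le1/4\}$. On $G$, the values of $\mu$ and $\hat\mu$ are within a factor of $3$. If a pair $(s_t,a_t)\notin G$ is executed, then by telescoping
$$\frac1{16}<\phi(s_t,a_t)^2\le\phi(s_0)^2+\sum_{i\text{ executed}}g(s_i,a_i,s_{i+1}).$$
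Since $q\le C\mu$, Lemma 10 bounds the expectation of the right side by $H\eta/2+6CH^{3/2}\eta$. By Markov's inequality, the probability of ever executing a pair outside $G$ is at most $104\,CH^{3/2}\eta$.

Modify the rule so that it also aborts at every pair outside $G$. Its flow $q_1$ satisfies
$$\|q-q_1\|_1\le104\,CH^{3/2}\eta,\qquad q_1\le C\mu\mathbf 1_G\le3C\min\{\mu,\hat\mu\}.\tag{2}$$

*Step 2: the modified episode is simulated accurately.* Let $P$ and $P'$ be the laws of the episode under the modified rule, in $T$ and in $\hat T$ respectively. Let $\tau=\mathrm{TV}(P,P')$. Coupling the transitions one at a time and using (2) gives $\tau\le\frac32CH\epsilon$.

For a second bound, choose between $P$ and $P'$ by a fair coin and reveal the episode step by step. The posterior probability of $P$ is a bounded martingale that moves only when a next state is drawn. Let $W$ be its final value. Applying Lemma 9 at every history that ends in an executed pair gives
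$$\mathbb E(W-\tfrac12)^2\le\frac H2\sum_{s,a}q_1(s,a)\,\Delta\big(T(\cdot|s,a),\hat T(\cdot|s,a)\big)\le\frac32CH\eta .$$
Since $\tau=2\,\mathbb E|W-\frac12|$, we obtain
$$\tau\le\min\big\{\tfrac32CH\epsilon,\ \sqrt{6CH\eta}\big\}.\tag{3}$$
If $q_1'$ denotes the flow of the modified rule in $\hat T$, then $\|(q_1-q_1')_+\|_1\le\tau$.

*Step 3: restoring coverage in the model.* Let $\Lambda_t=\prod_{i<t}\hat T(s_{i+1}|s_i,a_i)/T(s_{i+1}|s_i,a_i)$, which may be infinite. Modify the rule once more, so that it also aborts at time $t$ if $\Lambda_t>2$. Let $q_2'$ be the resulting flow in $\hat T$.

Every history that is still executed has at most twice the probability in $\hat T$ that it has in $T$. So $q_2'\le2q_1\le6C\hat\mu$ by (2), and Lemma 8 gives $q_2'\le\hat q^\pi_{6C}$.

Let $E$ be the event that some $\Lambda_t$ exceeds $2$. Decomposing $E$ by the first such time shows that $P'(E)\ge2P(E)$. Therefore
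$$\|q_1'-q_2'\|_1\le P'(E)\le2\big(P'(E)-P(E)\big)\le2\tau .$$
Together with (2) and (3), this gives
$$\|(q-\hat q^\pi_{6C})_+\|_1\le104\,CH^{3/2}\eta+3\tau\le e(C).$$

The second inequality follows by exchanging $(T,\mu)$ with $(\hat T,\hat\mu)$. This is legitimate because Lemma 10 holds for both, and the bound $3C\min\{\mu,\hat\mu\}$ in (2) is symmetric. In particular, Step 2 uses the model's error only under the real $\mu$ in both directions.

Comparing total masses gives $\hat U_{6C}(\pi)\le U_C(\pi)+e(C)$. Since $\hat q^\pi_{6C}\le p^\pi_{\hat T}$,
$$\mathrm{TV}(p^\pi_T,p^\pi_{\hat T})\le\|p^\pi_T-q^\pi_C\|_1+\|(q^\pi_C-\hat q^\pi_{6C})_+\|_1\le U_C(\pi)+e(C).$$
The bound with $\hat U_C$ follows in the same way. ∎

**Proof of Theorem 4.** Write $u=U_C(\pi^*)$ and $e=e(C)$, and note that $e(6C)\le6e$. Let $D(\pi)$ be the discriminator term of the objective. The class $F$ does not depend on the expert sample, and $|F|\le|\Pi|^2$. By Hoeffding's inequality, with probability at least $1-\delta$ all its empirical means are within $\epsilon_s$ of their expectations.

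On this event, Theorem 3 gives
$$\mathrm{TV}(p^{\pi^*}_T,p^{\pi^*}_{\hat T})\le u+e,\qquad \hat U_{6C}(\pi^*)\le u+e,\qquad D(\pi^*)\le\epsilon_s+u+e .$$
It also gives $\mathrm{TV}(p^{\hat\pi}_{\hat T},p^{\hat\pi}_T)\le\hat U_{6C}(\hat\pi)+6e$. By the choice of $F$, we have $\mathrm{TV}(p^{\pi^*}_{\hat T},p^{\hat\pi}_{\hat T})\le D(\pi^*)+D(\hat\pi)$. The triangle inequality and the optimality of $\hat\pi$ now yield
$$\begin{aligned}\mathrm{TV}(p^{\pi^*}_T,p^{\hat\pi}_T)&\le u+7e+D(\pi^*)+D(\hat\pi)+\hat U_{6C}(\hat\pi)\\&\le u+7e+2D(\pi^*)+\hat U_{6C}(\pi^*)\ \le\ 2\epsilon_s+4u+10e.\qquad∎\end{aligned}$$

**Proof of Corollary 5.** For $T'\in\mathbb T$, let $h^2=\mathbb E_\mu\sum_{s'}(\sqrt T-\sqrt{T'})^2$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that $T'$ is at least as likely as $T$ with probability at most $e^{-Nh^2/2}$. The same argument applies to $\mathbb B$. A union bound gives $\eta\le8\lambda/N$ with probability at least $1-2\delta$. Substitute this into Theorem 4. ∎

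**Proof of Theorem 6.** The expert satisfies the constraint, so the proof of Theorem 4 applies unchanged. Lemma 1 also applies to $\hat\pi$. Integrating the two tail bounds gives the second and third entries of the minimum. The first entry is trivial. ∎

### A.2 Lower bounds

Each construction has a uniformly random parameter $\theta\in\{0,1\}^k$, with $\Pi=\{\pi_\theta\}$ and expert $\pi_\theta$. We bound the average loss, so some fixed instance attains the bound. Two of the constructions also use symbols from $[K]$ and a uniformly random hidden set $Z\subset[K]$ of prescribed size.

**Lemma 11:** *Draw $n$ symbols independently, each uniformly from $Z$ or from its complement according to a fixed pattern. Averaged over $Z$, their law is within total variation $n^2/\min\{|Z|,K-|Z|\}$ of the uniform law on $[K]^n$.*

*Proof.* Both laws are invariant under permutations of $[K]$. They therefore agree conditionally on the symbols being distinct. Under each law, a repetition has probability at most half the stated bound. ∎

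Call data *masked* if the values of the drawn symbols are erased, while the positions of new draws are kept. In our constructions the number of draws is almost surely finite. The joint law of the masked data and the pattern depends on neither $Z$ nor $K$. For large $K$, Lemma 11 therefore lets us replace all symbols in the data and in one test state by independent uniform ones, at a total variation cost of $1/100$.

Suppose that the masked non-expert data has a law independent of $\theta$. Suppose also that flipping $\theta_j$ changes the law of one masked expert sample by at most $1/(4M)$ in total variation. Then every guess of $\theta_j$ from the data and the test state satisfies
$$\Pr(\text{the guess equals }\theta_j)\le\tfrac12+\tfrac18+\tfrac1{100}=0.635 .\tag{4}$$

**Proof of Theorem 2.** Let $u=\min\{1,kH/(4M)\}$ and $|Z|=K/2$. There are two absorbing states, a goal with reward $1$ and a sink. All other rewards are $0$. The initial state is a uniform $(j,\ell)\in[k]\times[K]$ with probability $u$, and the goal otherwise.

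At $(j,\ell)$ there are three actions.

- Action $\theta_j$ leads to the goal. The expert plays it, and the behavior plays it with probability $1/4$.
- Action $1-\theta_j$ leads to the goal if $\ell\in Z$, and to the sink otherwise. The behavior plays it with probability $1/2$ if $\ell\in Z$, and never otherwise.
- Action $2$ leads to the sink, and takes the behavior's remaining probability.

Both policies play action $0$ at the absorbing states. The model sends actions $0$ and $1$ to the goal and action $2$ to the sink. So $\epsilon_T=0$, and the expert is optimal and $4$-covered.

In the masked non-expert data, actions $0$ and $1$ each have probability $1/4$ and always reach the goal, whatever $\theta$ is. Flipping $\theta_j$ affects expert mass $u/(kH)\le1/(4M)$. So (4) applies to the learner's action at $(j,\ell)$ with $\ell$ uniform outside $Z$. There, every action other than $\theta_j$ loses $\gamma H$. The expected loss is at least $\gamma H\cdot\frac u2\cdot0.365\ge Hu/11$. ∎

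**Proof of Theorem 7.** The main construction gives a loss of order $H\min\{1,kH/M,CH^{3/2}\epsilon\}$. Set
$$L=\lfloor\sqrt H/8\rfloor,\qquad b=\frac{12}{C},\qquad u=\min\Big\{\frac16,\ \frac{kH}{16M},\ \frac{CLH\epsilon}{240}\Big\}.$$
Then $L\ge\sqrt H/16$, $L\le L^2\le H/64$, and $b\le1/2$.

*The graph.* Take four vertices $\mathsf{in},x,y,\mathsf{out}$. Join $\mathsf{in}$ to $x$, and $y$ to $\mathsf{out}$, by paths of length $L$. Join $x$ to $y$ by three paths $P_0,P_1,P_2$ of length $2L$, with midpoints $z_0,z_1,z_2$. An *arc* is a directed edge, so there are $16L$ arcs.

The $8L$ *forward* arcs run from $\mathsf{in}$ to $x$, from $x$ to $y$ along $P_0$ and $P_1$, from $y$ back to $x$ along $P_2$, and from $y$ to $\mathsf{out}$.

We use $k$ copies of this graph. In copy $j$, the forward arcs split into the *route* from $\mathsf{in}$ to $\mathsf{out}$ through $P_{\theta_j}$, and the *cycle* formed by $P_{1-\theta_j}$ and $P_2$. The two midpoints on the cycle are *traps*.

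Define $\psi$ to be $1$ at $\mathsf{in}$ and $\mathsf{out}$, $1/3$ on all of $P_{\theta_j}$, $0$ at the traps, and linear in between. Except at $\mathsf{in}$, $\mathsf{out}$ and the traps, $\psi$ equals the average of its values at the neighbors. At $x$ and $y$ this holds because the four increments are $\frac2{3L},0,-\frac1{3L},-\frac1{3L}$.

*The MDP.* Let $R=\lceil H\rceil$ and $K=R^2|Z|$, with $|Z|$ large. A *register* is an element of $[K]^R$. It is *clean* if no entry lies in $Z$, and *spoiled* if exactly one does. Other registers are unreachable.

The states are a start state, an absorbing goal, an absorbing sink, the triples (copy, arc, register), and one absorbing exit state for each register. The reward is $1$ at the goal and at clean exit states, and $0$ elsewhere. There are four actions. From an arc $(v,w)$ the transitions are as follows.

- If $w=\mathsf{in}$, the next state is the sink. If $w=\mathsf{out}$, it is the exit state of the current register.
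- Otherwise the four actions are divided evenly among the neighbors $w'$ of $w$, and the next arc is $(w,w')$.
- The register changes only when $w$ is a midpoint. Then one uniformly chosen entry is redrawn. It is drawn uniformly from $Z$ if it was in $Z$, or if $w$ is a trap and the register is clean. Otherwise it is drawn uniformly from the complement of $Z$.

So traps spoil clean registers, and spoiled registers stay spoiled.

At the start state, two actions lead to the sink. The other two are listed below, and their remaining probability goes to the sink.

- *Task* leads to the goal with probability $1/2$. In each copy, it leads to the arc leaving $\mathsf{in}$ with probability $u/k$, and to each other forward arc with probability $u/(kH)$. The register is clean on the route and spoiled on the cycle.
- *Explore* leads, in each copy, to each of the two arcs leaving $\mathsf{in}$ or $\mathsf{out}$ with probability $u/k$, and to each other arc with probability $u/(kH)$. On the arc $(v,w)$ the register is clean with probability $\psi(v)$, and spoiled otherwise.

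Registers are drawn uniformly within their type, and the transitions preserve this uniformity.

The model $\hat T$ is the same, except that every symbol is drawn uniformly from $[K]$. The behavior plays task and explore with probability $b$ each, and is uniform at all states other than the start. Neither the model nor the behavior depends on $\theta$ or $Z$.

The expert $\pi_\theta$ plays task, continues along the route or cycle on forward arcs, and plays a fixed action elsewhere. Explore enters the graphs with probability at most $u(2+16L/H)<1/2$, so task is the best first action. After task, clean registers follow a shortest path to $\mathsf{out}$, and spoiled ones can earn nothing. Hence the expert is optimal.

*Visits.* We count expected discounted visits from time $1$ on, in units of $u/k$. After explore, the behavior makes $1$ visit to each arc $(v,w)$, of which $\psi(v)$ is clean. To verify this, it suffices to check the flow equations, which have a unique solution.

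- Arcs leaving $\mathsf{in}$ or $\mathsf{out}$ receive only their initial mass $1$, which is clean.
- Any other arc $(v,w)$ receives $1-\gamma$ initially, plus $\gamma$ times the average over the arcs entering $v$. The total is $1$.
- The clean part of this total is $0$ if $v$ is a trap. Otherwise it is $(1-\gamma)\psi(v)+\gamma\psi(v)$, by the averaging property of $\psi$.

We have $\psi\ge1/3$ on the route and $1-\psi\ge2/3$ on the cycle. So for each arc and type, the initial mass under task is at most $3$ times that under explore. The behavior's overall visits to each arc and type therefore lie between $b$ and $4b$ times the explore values.

The expert makes exactly $1$ visit to each forward arc, again because $\gamma+(1-\gamma)=1$. These visits are clean on the route and spoiled on the cycle.

*Coverage.* On the arcs and exit states, the expert's state occupancy is at most $3/b$ times the behavior's. Each action has behavior probability $1/4$, so the state-action ratio is at most $12/b=C$. At the start state the ratio is $1/b$. The behavior enters each of the goal and the sink at time $1$ with probability at least $b/2$, so the ratio there is at most $8/b$.

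*Model error.* We bound $H\,\mathbb E_\mu\mathrm{TV}(T,\hat T)$ by summing three contributions.

- A uniform clean register is within total variation $1/H$ of a uniform register. So the start state contributes at most $2b(2u/H+16Lu/H)\le36\,buL/H$.
- Six arcs per copy enter a midpoint. Unless a clean register enters a trap, the error there is at most $1/R+1/R^2\le2/H$. These steps contribute at most $48\,bu/H$.
- Four arcs $(v,w)$ per copy enter a trap, and each has $\psi(v)=1/(3L)$. Their clean visits contribute at most $16\,bu/(3L)$.

Since $L^2\le H/64$, the sum is at most $7\,bu/L$. For later use, note that any sum up to $10\,bu/L$ gives
$$\epsilon_T\le\frac{20\,bu}{LH}=\frac{240\,u}{CLH}\le\epsilon .\tag{5}$$

*What the data reveals.* Masked behavior episodes have the same law as in the model, so their law does not depend on $\theta$. The expert's masked state distribution is also the same for all $\theta$, because it is uniform on the forward arcs. This is the purpose of the cycle.

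Flipping $\theta_j$ changes the expert's action only on the four forward arcs of copy $j$ that enter $x$ or $y$. Their mass is at most $4u/(kH)\le1/(4M)$. So (4) applies.

*Loss.* Suppose the learner's policy plays task and lands on the arc leaving $\mathsf{in}$ in copy $j$. Let $S_j$ be the probability that the first midpoint it then reaches is $z_{\theta_j}$. This is necessary for any reward, because every path to $\mathsf{out}$ passes a midpoint and the other two are traps.

Before that midpoint, the dynamics do not depend on $\theta$ and draw no further symbols. The choice of midpoint is thus a guess of $\theta_j$, and $\mathbb ES_j\le0.635$ by (4). Whichever first action the learner takes,
$$\frac{V^{\hat\pi}}{\gamma H}\le\frac12+\frac{8Lu}{H}+\frac uk\sum_jS_j,\qquad\text{whereas}\qquad\frac{V^{\pi^*}}{\gamma H}\ge\frac12+u\gamma^{4L}.$$
Using $\gamma^{4L}\ge1-4L/H$, we conclude that
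$$\mathbb E\big[V^{\pi^*}-V^{\hat\pi}\big]\ge\gamma Hu\,(0.365-12L/H)\ge Hu/6 .\tag{6}$$

*The sampling term.* A standard second construction supplies the remaining term. Let $u'=\min\{\frac12,\frac{kH}{16M},\frac14\sqrt{k/M}\}$. For each $j$ there is a state $x_j$ with initial mass $u'/k$. There are also absorbing states $y_{j,0},y_{j,1}$, each with initial mass $m=(1-u')/(2k)$.

Action $i\in\{0,1\}$ moves $x_j$ to $y_{j,i}$, and the reward is $1$ exactly at the states $y_{j,\theta_j}$. The expert plays $\theta_j$ at $x_j$ and $0$ elsewhere. The model is exact and the behavior is uniform, so the expert is optimal and $4$-covered.

Flipping $\theta_j$ changes the action on mass $u'/(kH)$, and swaps the masses $m$ and $m+\gamma u'/k$. The two laws $P,Q$ of an expert sample therefore satisfy
$$\sum\big(\sqrt P-\sqrt Q\big)^2\le\frac{2u'}{kH}+\frac{2u'^2}{k}\le\frac1{4M}.$$
So the laws of $M$ samples are within total variation $1/2$. The non-expert data does not depend on $\theta$. The learner thus errs at $x_j$ with probability at least $1/4$, and its expected loss is at least $\gamma Hu'/4$.

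Since $\min\{A,B_1+B_2\}\le\min\{A,B_1\}+\min\{A,B_2\}$, the larger of this bound and (6) proves the theorem. ∎

### A.3 Consequences for offline RL

Suppose now that the reward is known and there are no demonstrations. No policy class is needed, and the algorithm becomes a linear program in the model.

**Theorem 12:** *Let $q$ maximize $\langle q,r\rangle$ subject to*
$$0\le q\le6C\hat\mu,\qquad \sum_aq(s,a)\le(1-\gamma)d_0(s)+\gamma\sum_{\bar s,\bar a}q(\bar s,\bar a)\,\hat T(s|\bar s,\bar a)\quad\text{for all }s,$$
*and let $\hat\pi(a|s)\propto q(s,a)$, arbitrary where $q(s,\cdot)=0$. Then every stationary policy $\pi$ satisfies*
$$V^\pi-V^{\hat\pi}\le H\big(U_C(\pi)+7e(C)\big).$$
*For $C$-covered $\pi$, this is $O(CH^{5/2}\epsilon)$.*

*Conversely, let $H\ge64$, $C\ge24$ and $\epsilon>0$. Consider any learner that receives $r$, $\hat T$, $\beta$ and $N$ independent transitions. There is a finite MDP with $\epsilon_T\le\epsilon$ and a $C$-covered optimal policy on which its expected suboptimality is $\Omega(\min\{H,CH^{5/2}\epsilon\})$.*

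**Proof.** The feasible set is compact in $\ell_1$, so a maximizer exists. Each $\hat q^\pi_{6C}$ is feasible, and $q\le\hat q^{\hat\pi}_{6C}$ by Lemma 8. Applying Theorem 3 once in each direction gives
$$\frac{V^\pi}{H}-U_C(\pi)\le\langle q^\pi_C,r\rangle\le\langle\hat q^\pi_{6C},r\rangle+e(C)\le\langle\hat q^{\hat\pi}_{6C},r\rangle+e(C)\le\frac{V^{\hat\pi}}H+7e(C).$$

For the converse, use the main construction of Theorem 7 with $k=1$, no expert data and $u=\min\{1/6,CLH\epsilon/240\}$. Remove the exit states. The arc entering $\mathsf{out}$ now leads to the goal if the register is clean, and to the sink otherwise. In the model it always leads to the goal. The reward is the indicator of the goal, so it can be revealed to the learner.

The values and the coverage bound are unchanged. Spoiled visits to the last arc add at most $8\,bu/(3L)$ to the model error sum, so (5) still holds.

The law of one masked transition could depend on $\theta$ only through the fraction of clean visits to that arc. Exchanging $P_0$ and $P_1$ shows that this fraction is the same for both values of $\theta$. Hence (4) and (6) apply as before. ∎
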